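# The Cost of Quantization and the Limits of $f$-Divergences in Weak Detection with Unequal Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider testing between two distributions on a finite alphabet, with a fixed prior $(\pi,1-\pi)$, $\pi<1/2$, and target Bayes error $\pi(1-\gamma)$. For $\gamma>3/4$ and non-degenerate pairs, Pensia, Jog, and Loh showed that an $f$-divergence determines the sample complexity $n^*$ up to constants. They also showed that quantizing the samples costs only a logarithmic factor. We determine how far these two results extend as $\gamma\to0$.

(i) Suppose that all samples pass through the same channel with $D$ outputs. Up to factors logarithmic in $n^*$ and polylogarithmic in $1/\gamma$, the worst-case increase in sample complexity is $\gamma^{-\alpha_D}$, where
$$\alpha_D=\frac{1}{(2D-1)\,2^{D-2}}.$$
The lower bound holds on $D+1$ symbols with $n^*\le D$. Under the uniform prior, there is no such loss.

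(ii) The best $f$-divergence, even one tailored to $\pi$ and $\gamma$, predicts $n^*$ within a worst-case factor of order exactly $(\gamma\log(1/\gamma))^{-1/3}$, with constants depending on $\pi$. The previous guarantee was of order $1/\gamma$.

## 1 Introduction

Simple binary hypothesis testing asks which of two known distributions generated a collection of i.i.d. samples. Suppose that $p$ has prior probability $\pi\le1/2$ and $q$ has prior probability $1-\pi$. Always answering $q$ has error $\pi$. We measure a test by the fraction of this error that it removes.

**Definition 1.1 (Testing with advantage $\gamma$).** Let $p\ne q$ be distributions on a finite alphabet, and let $\gamma\in(0,1)$. A test has *advantage* $\gamma$ if its Bayes error is at most $\pi(1-\gamma)$. We write $n^*=n^*(p,q)$ for the least number of samples that admits such a test. For an integer $D\ge2$, we set
$$n_D^*=\min_T n^*(Tp,Tq),$$
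where $T$ ranges over all channels, possibly randomized, with at most $D$ outputs.

In the definition of $n_D^*$, every observer uses the same channel. This is the distributed model of [PJL24, Definition 2.3].

For $\gamma>3/4$, Pensia, Jog, and Loh [PJL24] showed that $n^*$ is the reciprocal of an $f$-divergence, up to constants, provided that $p$ and $q$ are not too far apart. They deduced that $n_D^*$ exceeds $n^*$ by at most a logarithmic factor. For $\gamma\ge15/16$, Kazemi, Pensia, and Jog [KPJ25] sharpened this to
$$n_D^*\lesssim n^*\max\Big(1,\frac{\log n^*}{D}\Big).\tag{1}$$

Less is known in the *weak detection* regime $\gamma\to0$. There, the Jensen–Shannon bounds of [PJL24, Theorem 8.2] differ by a factor of order $1/\gamma$. For the uniform prior, Avital, Kontorovich, Vershynin, and Zou [AKVZ26] closed this gap with a divergence that depends on $\gamma$. One might hope that a suitable divergence does the same for every prior, and that the bound on the cost of communication follows as before.

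**Question 1.2.** Does quantization remain cheap in weak detection?

**Question 1.3.** How far can the factor $1/\gamma$ be reduced by a better choice of $f$-divergence?

For every fixed non-uniform prior, we show that a power of $1/\gamma$ is unavoidable in both problems, and we find the optimal exponents.

## 2 Our results

Throughout, $\ell=\log(1/\gamma)$. Except in Proposition 2.4, the prior $\pi\in(0,1/2)$ is fixed. Constants hidden by $\lesssim$ may depend on $\pi$ but on nothing else. We write $\gamma_0$ for a sufficiently small positive constant depending only on $\pi$.

### 2.1 Cost of communication

Let $\alpha_D=1/((2D-1)2^{D-2})$, so that $\alpha_2=1/3$, $\alpha_3=1/10$, and $\alpha_4=1/28$.

**Theorem 2.1 (Lower bound).** There is a constant $c>0$, depending only on $\pi$, with the following property. Let $D\ge2$ and $\gamma\le1/4$, and suppose that
$$K:=c\,36^{-D}\,\gamma^{-\alpha_D}\,\ell^{-1/(2D-1)}\ge1 .$$
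Then for every integer $b\ge1$, there are distributions $p,q$ on $D+1$ symbols such that
$$n^*\le Db\qquad\text{and}\qquad n_D^*>Kb .$$
Moreover, $Db$ observers suffice for this pair if they may use different one-bit channels.

Taking $b=1$ shows that no function of $n^*$, $D$, and $\pi$ can replace the right-hand side of (1) for all $\gamma$. For example, two ternary samples may achieve an advantage for which any common one-bit quantizer needs $\gtrsim(\gamma\ell)^{-1/3}$ samples. The exponent is optimal for every $D$:

**Theorem 2.2 (Upper bound).** For all $D\ge2$, $\gamma\le\gamma_0$, and $p\neq q$,
$$n_D^*\lesssim n^*\,\gamma^{-\alpha_D}\,\ell^4\log(n^*/\gamma).$$
If the observers may use different one-bit channels, the same bound holds without the factor $\gamma^{-\alpha_D}$.

**Corollary 2.3 (Worst-case cost).** Uniformly over $D\ge2$ and $\gamma\le\gamma_0$,
$$\ell^{-7}\gamma^{-\alpha_D}\lesssim\sup_{p\ne q}\frac{n_D^*}{n^*\log(2n^*)}\lesssim\ell^{5}\gamma^{-\alpha_D}.$$

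In particular, $D=(1+o(1))\log_2\log(1/\gamma)$ outputs are necessary and sufficient to make this supremum polylogarithmic in $1/\gamma$.

The polynomial loss requires unequal priors:

**Proposition 2.4 (Uniform prior).** If $\pi=1/2$ and $\gamma\le1/20$, then $n_2^*\lesssim n^*\log(2n^*)$ for all $p\ne q$.

### 2.2 Limits of $f$-divergence formulas

Let $F(p,q)\in[0,\infty]$ be a functional, which may depend on $\pi$ and $\gamma$. We say that $F$ *has gap* $R\ge1$ if
$$\frac1{F(p,q)}\le n^*(p,q)\le R\max\Big(1,\frac1{F(p,q)}\Big)\qquad\text{for all }p\ne q .$$
Positive multiples of $f$-divergences are $f$-divergences, so the normalization on the left loses no generality.

Set $\tau=(1-\pi)/\pi$, and let $E_\lambda(p,q)=\sum_x(p_x-\lambda q_x)_+$. Let $\eta$ be the Huber function, equal to $\ell z^2/2$ for $|z|\le1/\ell$ and to $|z|-1/(2\ell)$ otherwise. Define
$$H(p,q)=\sum_xp_x\,\eta\Big(1-\frac{q_x}{p_x}\Big),\qquad J=H+\frac{E_\tau}{\gamma}+\frac{E_{\tau^{1/2}}}{\gamma^{1/2}}+\frac{E_{\tau^{1/5}}}{\gamma^{1/5}},$$
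where a term of $H$ with $p_x=0$ equals $q_x$. Since $\eta$ is convex, both $H$ and $J$ are $f$-divergences.

**Theorem 2.5 (The best $f$-divergence).** Let $\gamma\le\gamma_0$.

1. If an $f$-divergence has gap $R$, then $R\gtrsim(\gamma\ell)^{-1/3}$.
2. A multiple of $J$ attains this order. Indeed, for all $p\ne q$,
$$\frac{(\gamma\ell)^{1/3}}{J(p,q)}\lesssim n^*\lesssim\ell+\frac1{J(p,q)} .$$
3. Let $F$ be a nondecreasing function of $k$ $f$-divergences that is homogeneous of degree one. If $F$ has gap $R$, then
$$R\gtrsim k^{-2}36^{-k}\gamma^{-\alpha_{k+1}}\ell^{-1/(2k+1)}.$$

Thus, taking maxima, minima, or geometric means of a bounded number of divergences cannot remove the polynomial loss.

## 3 Related work

Tsitsiklis [Tsi88] showed that identical quantizers attain the optimal error exponent for two hypotheses. Non-asymptotic bounds on the cost of quantization rest on the reverse data-processing inequalities of [BNOP21, PJL23, KPJ25]. For $\gamma\ge15/16$, [KPJ25, Theorem 3] also shows that identical channels need at most $4n+1$ observers whenever a sequentially interactive protocol needs $n$. By Theorem 2.1, no such comparison holds uniformly in $\gamma$, even against non-interactive protocols. The preprint [WMT26] studies a different question: how many symbols retain exactly the optimal power at a given sample size.

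The closest result on weak detection is [AKVZ26, Corollary 3.3]; see also [Smi26] for Bernoulli products. For $\pi=1/2$ and $\gamma\le 1/2$, it states that
$$n^*\asymp\max\{1,\gamma^2/\mathbb E\min(U^2,\gamma|U|)\},$$
where $U=(p-q)/(p+q)$ and the expectation is under $(p+q)/2$. The divergence $H$ uses the same quadratic-to-linear shape, with the transition at $1/\ell$.

Our upper bound uses a statement about knapsack solutions with few item types (Lemma 4.3). Questions of this kind are studied in [CS06, KOW24], and the idea of exchanging two subsets to shrink a support appears in [ES06]. We treat the lemma as a tool, make no novelty claim for it, and include a proof.

## 4 Preliminaries

**Notation:** Logarithms are natural unless a base is shown. We write
$$L=\log\tau,\qquad d=D-1,\qquad r=\log(p/q),\qquad z=1-q/p.$$
Note that $\alpha_D=2^{-d}/(d+\frac12)$. Let $g(t)=\min(t_+,1)$, so that $g(t)/2\le(1-e^{-t})_+\le g(t)$.

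The optimal Bayes error with $n$ samples is $\pi(1-A_n)$, where
$$A_n(p,q):=E_\tau(p^{\otimes n},q^{\otimes n})=\max_{0\le\phi\le1}\{\mathbb E_p\phi-\tau\,\mathbb E_q\phi\}=\mathbb E_p\big(1-e^{L-S_n}\big)_+\tag{2}$$
and $S_n=\sum_{i\le n}r(X_i)$; see [PJL24, Section 4]. Hence $n^*=\min\{n:A_n\ge\gamma\}$.

**Fact 4.1.** If $\mathrm{TV}(P,Q)\ge2s$, then some function $\phi$ with values in $\{\frac12,1\}$ satisfies $\mathbb E_Q\phi\le e^{-s}\,\mathbb E_P\phi$.

Indeed, $\phi=(1+\mathbf 1\{P>Q\})/2$ satisfies $\mathbb E_Q\phi\le\mathbb E_P\phi-s\le(1-s)\mathbb E_P\phi$.

The next two lemmas are proved in Appendix A.

**Lemma 4.2 (Total variation from a bounded statistic).** Let $|\psi|\le1$, with $\psi(x)(p_x-q_x)\ge0$ for all $x$. Set $\Delta=\mathbb E_p\psi-\mathbb E_q\psi$. Then
$$\mathrm{TV}(p^{\otimes m},q^{\otimes m})\ge\frac1{20}\min\bigg(1,\frac{m\Delta}{\sqrt{1+m\,\mathbb E_p\psi^2}}\bigg).$$

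**Lemma 4.3 (Covering with few types).** Let $M$ be a finite multiset of items, where each item type has a positive size and a positive cost. For every $d\ge1$, there is a multiset $M'$, using at most $d$ of the types in $M$, such that
$$\mathrm{size}(M')\ge\mathrm{size}(M)\qquad\text{and}\qquad\mathrm{cost}(M')\le\frac{\mathrm{cost}(M)}{1-2^{-d}}.$$

## 5 Proof sketch

By (2), data contribute to the advantage only when their log-likelihood ratios sum to more than $L$. We regard a rare symbol as an item. Its *size* is its log-likelihood ratio, and its *cost* measures how unlikely it is to appear. Weak detection then resembles covering a length $L$ at low cost.

Our example has $d$ rare symbols, with costs proportional to $1,2,4,\dots$ and sizes proportional to $1,3,9,\dots$. One copy of each has total size exactly $L$, which leaves the two hypotheses tied. Two further symbols, both frequent and slightly biased, break the tie. A channel with $d+1$ outputs must give up either a rare symbol or the tie-breaker. In both cases, the cost of crossing $L$ rises from $2^d-1$ to $2^d$ units.

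Reducing the sample size by a factor $\kappa$ divides the probability of the tie by $\kappa^d$, and it divides the strength of the tie-breaker by $\kappa^{1/2}$. The unit of cost saved pays for this when $\kappa^{d+1/2}\approx\gamma^{-2^{-d}}$. This gives $\kappa\approx\gamma^{-\alpha_D}$.

For the upper bound, we show that a general pair reduces, up to logarithmic factors, to rare items and a single tie-breaker. Lemma 4.3 then bounds the price of keeping only $d$ of them.

## 6 Lower bound: Proof of Theorem 2.1

### 6.1 Construction

Let $u=2L/(3^d-1)$. Give $i\in[d]$ the cost $a_i=2^{i-1}$ and the size $s_i=3^{i-1}u$. Then $\sum a_i=2^d-1$ and $\sum s_i=L$.

**Claim 6.1.** A multiset of elements of $[d]$ with cost less than $2^d$ has size at most $L$. If it also omits an element of $[d]$, then its size is at most $L-u$.

*Proof.* A repeated element $i$ must satisfy $i<d$. Replacing two copies of $i$ by one copy of $i+1$ preserves the cost and adds at least $u$ to the size. Such replacements end at a subset of $[d]$, whose size is at most $L$. If the original multiset omits an element, then either a replacement occurs or the multiset is already a proper subset. ∎

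Define
$$\epsilon=\gamma^{2^{-d}},\qquad\theta=\frac{\min(L,1)}{8\cdot6^d},\qquad\kappa=\frac{(\epsilon^2\ell)^{-1/(2d+1)}}{100},\qquad\sigma_1=\frac1{\sqrt{\kappa\ell}},\qquad\sigma=\frac{\sigma_1}{\sqrt b}.$$
Choose the constant $c$ so that $K=\theta^2\kappa$. Since $K\ge1$ and $\ell\ge1$, we have
$$\kappa\ge48^2,\qquad1000\,\epsilon\kappa^d\le\sigma_1\le\theta,\qquad2^d\theta\le u/16,\qquad16d\theta\le1/3.\tag{3}$$

The alphabet is $[d]\cup\{+,-\}$. Set
$$p_i=\frac{4\epsilon^{a_i}}{\kappa b},\quad q_i=e^{-s_i}p_i\quad(i\in[d]),\qquad\qquad p_+=\frac12,\quad q_+=\frac{e^{-\sigma}}2,$$
and put the remaining mass on the symbol $-$. By (3), we have $\epsilon\le1/2$, and therefore
$$\sum_{j=i}^dp_j\le2p_i,\qquad b\sum_{j=1}^dp_j\le\frac{8\epsilon}{\kappa}\le\frac{\sigma_1}{2000}.\tag{4}$$
It follows that $\frac12-\frac\sigma{2000}\le p_-<q_-\le\frac{1+\sigma}2$, so $-2\sigma\le r(-)<0$.

### 6.2 A test with $Db$ samples

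Form $D$ groups of $b$ samples. For $i\in[d]$, let $\phi_i$ indicate that symbol $i$ occurs in group $i$. Then
$$\mathbb E_p\phi_i\ge bp_ie^{-2bp_i}\ge\epsilon^{a_i}/\kappa,\qquad\mathbb E_q\phi_i\le bq_i\le e^{-s_i+2bp_i}\,\mathbb E_p\phi_i .$$

In the last group, record only whether each sample equals $+$. Since $p_+-q_+\ge\sigma/4$, Lemma 4.2 shows that the two laws of these bits are at total variation distance at least $\sigma_1/100$. Let $\phi_D$ be the function given by Fact 4.1 with $s=\sigma_1/200$.

Put $\phi=\prod_{i\le D}\phi_i$. By (4), we have $\tau\,\mathbb E_q\phi\le e^{-\sigma_1/250}\,\mathbb E_p\phi$. Hence, by (3),
$$\mathbb E_p\phi-\tau\,\mathbb E_q\phi\ge\frac{\epsilon^{2^d-1}}{2\kappa^d}\cdot\frac{\sigma_1}{500}\ge\epsilon^{2^d}=\gamma .$$
Thus $n^*\le Db$. This test reads only one bit from each observer.

### 6.3 Every common channel fails

Fix a channel $T$ with at most $d+1$ outputs, and discard any unused outputs. Write $P=Tp$, $Q=Tq$, and $r_y=\log(P_y/Q_y)\in[-2\sigma,s_d]$. Let $1\le m\le Kb$, so that
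$$mp_i\le4\theta^2\epsilon^{a_i}\qquad\text{and}\qquad m\sigma^2\le\theta^2/\ell.\tag{5}$$
We show that $A_m(P,Q)<\gamma$. All probabilities below are under $P^{\otimes m}$.

Call an output $y$ *heavy* if $r_y>\sigma+\theta$, and *light* otherwise. Some output has $r_y\le0$, so at most $d$ outputs are heavy.

**Case 1: At most $d-1$ outputs are heavy.** Put $s_0=\sigma$. The *level* of a heavy output $y$ is the least $i\in[d]$ with $r_y\le s_i+\theta$. If $y$ has level $i$, then $r_y>s_{i-1}+\theta$, and so
$$P_y\le2p_i+e^{s_{i-1}}Q_y\le2p_i+e^{-\theta}P_y .$$
By (5), this gives $mP_y\le16\theta\epsilon^{a_i}$.

Consider the multiset of levels of the heavy messages received. A union bound over the positions and values of these messages shows that its cost is at least $2^d$ with probability at most
$$\sum_{k\ge1}\frac{(16d\theta)^k}{k!}\,\epsilon^{2^d}\le(e^{1/3}-1)\gamma<0.4\gamma.\tag{6}$$
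Outside this event, there are fewer than $2^d$ heavy messages. Their levels omit an element of $[d]$. By Claim 6.1, their log-likelihood ratios sum to at most $L-u+2^d\theta$.

To control the light messages, write
$$r_y\mathbf 1\{y\text{ is light}\}\le Y+Y',\qquad Y=\min(r_y,\sigma),\qquad Y'=\min((r_y-\sigma)_+,\theta).$$

The variable $Y$ lies in $[-2\sigma,\sigma]$. Also, $Y\le1-e^{-Y}+Y^2$ and $\mathbb Ee^{-Y}\ge1$, so $\mathbb EY\le4\sigma^2$. By (5), the sum of its $m$ copies has mean at most $\theta$. By Hoeffding's inequality, that sum reaches $4\theta$ with probability at most $e^{-2\ell}=\gamma^2$.

For $Y'$, data processing gives
$$\mathbb EY'\le2E_{e^\sigma}(P,Q)\le2E_{e^\sigma}(p,q)\le4p_1 .$$
The $m$ copies of $Y'/\theta\in[0,1]$ therefore have total mean at most $16\theta\epsilon\le\epsilon/3$. By the Chernoff bound, their sum reaches $k=2^{d+1}$ with probability at most $(e\epsilon/3k)^k\le\gamma^2$.

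Outside these two events and the event in (6), the total log-likelihood ratio is at most
$$L-u+(2^d+4+2^{d+1})\theta<L .$$
Hence $A_m(P,Q)\le0.4\gamma+2\gamma^2<\gamma$.

**Case 2: Exactly $d$ outputs are heavy.** The only light output then has $r_y\le0$. For a heavy output $y$, let $P'_y$ and $Q'_y$ be the parts of $P_y$ and $Q_y$ that come from inputs in $[d]$.

We have $P_y\le P'_y+e^\sigma Q_y\le P'_y+e^{-\theta}P_y$, so $P_y\le(2/\theta)P'_y$. Moreover, $P_y/Q_y\le P'_y/Q'_y$, because every input in $[d]$ has a larger likelihood ratio than $+$ and $-$. Dropping the light messages from the log-likelihood ratio, we obtain
$$\begin{aligned}
A_m(P,Q)&\le\sum_{k\ge1}\binom mk\sum_{y_1,\dots,y_k\text{ heavy}}\Big(\prod_jP_{y_j}\Big)\Big(1-\tau\prod_j\frac{Q_{y_j}}{P_{y_j}}\Big)_+\\
&\le\sum_{k\ge1}\frac{(2m/\theta)^k}{k!}\sum_{y_1,\dots,y_k\text{ heavy}}\Big(\prod_jP'_{y_j}-\tau\prod_jQ'_{y_j}\Big)_+\\
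&\le\sum_{k\ge1}\frac{(2m/\theta)^k}{k!}\sum_{x\in[d]^k}\Big(\prod_jp_{x_j}-\tau\prod_jq_{x_j}\Big)_+ .
\end{aligned}$$
The last step expands $P'$ and $Q'$ over the inputs and uses subadditivity of the positive part.

A nonzero term in the last sum has size greater than $L$. By Claim 6.1, its cost is at least $2^d$. Using (5), we conclude that $A_m(P,Q)\le(e^{8d\theta}-1)\gamma<\gamma$. ∎

## 7 Upper bound: Proof of Theorem 2.2

Order the symbols with $p_x>0$ by decreasing $r$, and assign them consecutive subintervals of $(0,1]$ of lengths $p_x$. Replace each sample by a uniform point in its interval. Send symbols with $p_x=0$ to the point $2$. The resulting experiment is equivalent to the original one.

We may therefore assume that $X$ is uniform on $(0,1]$ under $p$, and that $r$ and $z$ are nonincreasing there. Any $d$ threshold bits $\mathbf 1\{X\le t\}$ can be recovered from a single message with $d+1$ values. Define
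$$G(t)=p(X\le t)-q(X\le t)=\int_0^tz .$$
This function is concave and nonnegative on $[0,1]$.

### 7.1 Frequent observations

Fix an integer $N\ge3$. Write $\tilde t=\min(t,1-t)$, and set
$$V=\max_{0\le t\le1}\frac{NG(t)}{\sqrt{1+N\tilde t}},\qquad W=V\sqrt{\log N}.$$
Let $t_*$ attain the maximum. The next lemma shows that the single bit at $t_*$ controls the contribution of all observations in $(1/N,1]$.

**Lemma 7.1.**

1. For every integer $k\ge1$, the two laws of $kN$ independent bits $\mathbf 1\{X\le t_*\}$ are at total variation distance at least $\frac1{20}\min(1,\sqrt k\,V)$.
2. Suppose that $W\le1/4$. There is a function $Y$, equal to $0$ on $(0,1/N]$ and at least $r$ on $(1/N,1]$, with the following property. For $m\le N$ and $a\ge0$, the sum $Z_m=\sum_{i\le m}Y(X_i)$ satisfies
$$\mathbb E_p(Z_m)_+\le10W\sqrt{m/N},\qquad\mathbb P_p\big(Z_m>3(4+a)W\big)\le e^{-a}.$$

*Proof.* For the first part, apply Lemma 4.2 to the bit. Use $\psi=\mathbf 1\{X\le t_*\}$ if $t_*\le1/2$, and $\psi=-\mathbf 1\{X>t_*\}$ otherwise.

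For the second part, monotonicity of $z$ and $G(1)\ge0$ give
$$-\frac{G(t)}{1-t}\le z(t)\le\frac{G(t)}t .$$
On $I=(1/N,1-1/N]$, it follows that $|z(t)|\le V\sqrt{2/(N\tilde t)}\le\sqrt2\,V<1/2$. Hence $\int_Iz^2\le4W^2/N$, and on $I$ we have $|r|\le2|z|$ and $r\le z+z^2$. For $t>1-1/N$, we have $z(t)\le\frac32\sqrt2\,V/N$, so $r(t)_+\le5V/N$.

Let $Y=r$ on $I$ and $Y=r_+$ on $(1-1/N,1]$. Then $|Y|\le3W$, and
$$\mathbb E_pY\le G(1-1/N)+\frac{4W^2}N+\frac{5V}{N^2}\le\frac{5W}N,\qquad\mathbb E_pY^2\le\frac{19W^2}N .$$
The bound on $\mathbb E_p(Z_m)_+$ follows from these estimates of the mean and variance. Since $e^y\le1+y+y^2$ for $|y|\le1$, we also have $\mathbb E_pe^{Y/(3W)}\le e^{4/N}$. Markov's inequality gives the tail bound. ∎

### 7.2 Combining one-bit statistics

Let $\Lambda=\lceil\log_2(4/\gamma)\rceil$. Then $\Lambda\ge4$ and $\Lambda\asymp\ell$.

**Definition 7.2 (Probe).** A *probe* with threshold $t$, length $m$, weight $\mu\in(0,\frac12]$, and size $s\in(0,\infty)$ is a function $\phi\ge0$ of $m$ independent bits $\mathbf 1\{X\le t\}$ such that
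$$\mathbb E_p\phi\ge\mu,\qquad\mathbb E_p\phi^\Lambda\le1,\qquad\mathbb E_q\phi\le e^{-s}\,\mathbb E_p\phi .$$
The *value* of a multiset $M$ of probes is
$$\mathrm{val}(M)=\Big(\prod_M\mu\Big)\,g\Big(\sum_Ms-L\Big).$$

**Lemma 7.3.** Suppose that $\mathrm{val}(M)\ge4\gamma$. Then $|M|\le\Lambda$, and the bits of the probes, computed on disjoint groups of samples, admit a test with advantage $\gamma$. In particular, if $M$ uses at most $d$ thresholds, then $n_D^*$ is at most the total length of $M$.

*Proof.* The first assertion holds because each weight is at most $1/2$. Let $P,Q$ be the joint laws of the bits, and let $\phi$ be the product of the probes. Independence gives $\mathbb E_P\phi^\Lambda\le1$. By Hölder's inequality,
$$2\gamma\le\mathbb E_P\phi-\tau\,\mathbb E_Q\phi\le\mathbb E_P\big[\phi\,(1-\tau Q/P)_+\big]\le E_\tau(P,Q)^{1-1/\Lambda}.$$
Since $\gamma^{1-1/\Lambda}\le2\gamma$, we obtain $E_\tau(P,Q)\ge\gamma$. ∎

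We use two kinds of probes.

**Rare probes:** For $j\in[\Lambda]$, put $t_j=2^{-j}/N$ and $s_j=\min(r(t_j),L+1)$. Call $j$ *active* if $s_j>0$. For an active $j$, let $B$ count the samples in $(0,t_j]$ among $2\Lambda N$ samples. Then $B/(2\Lambda)$ is a probe with weight $2^{-j}$ and size $s_j$.

Only the moment condition needs checking. For a binomial variable, size-biasing gives $\mathbb EB^k\le(\mathbb EB)\,\mathbb E(B+1)^{k-1}$. By induction, $\|B\|_k\le\mathbb EB+k-1$. Here $\mathbb E_pB\le\Lambda$, so $\|B\|_\Lambda\le2\Lambda$.

**The tie-breaker:** Put $v=12\Lambda W$. Apply Lemma 7.1(1) with $k=\lceil(480\Lambda)^2\log N\rceil$, followed by Fact 4.1. This gives a probe with weight $1/2$ and size $\min(v,1/40)$.

All these probes have length $\lesssim\Lambda^2N\log N$.

### 7.3 Completing the proof

Let $n=n^*$ and $N=\lceil176^2\Lambda n\gamma^{-\alpha_D}\rceil$. It suffices to find a multiset of the above probes with at most $d$ types and value at least $4\gamma$. Lemma 7.3 then gives $n_D^*\lesssim\Lambda^3N\log N$, which is the stated bound.

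If $v>1/40$, take $\lceil40(L+1)\rceil$ copies of the tie-breaker. Their value is $2^{-\lceil40(L+1)\rceil}$, which is at least $4\gamma$ for $\gamma\le\gamma_0$. From now on, assume that $v\le1/40$, so that Lemma 7.1(2) applies.

**Step 1: Finding a multiset of large value.** The cell $(t_j,2t_j]$ has $p$-mass $t_j$, and $r\le r(t_j)$ on it. Given $n$ samples, let $j_1,\dots,j_k$ be the cell indices of those that fall in active cells. Put $\xi=\sum_is_{j_i}-L$.

If no sample falls in $(0,t_\Lambda]$, then
$$g(S_n-L)\le g\big(\xi+(Z_n)_+\big).$$
This remains true when some size was truncated at $L+1$, because the right-hand side then equals $1$.

Under $p$, some sample falls in $(0,t_\Lambda]$ with probability at most $\gamma/4$. Also, $\mathbb P_p(Z_n>v/2)\le e^{-\Lambda}\le\gamma/4$. Since $A_n\ge\gamma$, it follows that
$$\frac\gamma2\le\mathbb E_p\Big[g(\xi)+(Z_n)_+\mathbf 1\{\xi\ge-v/2\}\Big].$$

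We sum over the positions and cells of the $k$ samples in active cells. These samples contribute nothing to $Z_n$. The integrand is nonnegative, so we may drop the requirement that the other samples avoid the active cells. Lemma 7.1(2) then gives
$$\frac\gamma2\le\sum_{k\ge0}\frac{(n/N)^k}{k!}\sum_{j_1,\dots,j_k\text{ active}}2^{-\sum_ij_i}\Big[g(\xi)+v\sqrt{n/N}\;\mathbf 1\{\xi\ge-v/2\}\Big].$$

Put $\rho=\Lambda n/N\le1$. There are at most $\Lambda^k$ tuples of length $k$, and $2e/11<1/2$. Hence some tuple satisfies one of the following:

- (a) $\rho^k\,2^{-\sum_ij_i}\,g(\xi)\ge\gamma/11$.
- (b) $\rho^{k+1/2}\,2^{-\sum_ij_i}\,v\ge\gamma/11$ and $\xi\ge-v/2$.

In case (a), we have $k\ge1$, and we let $M$ consist of the corresponding rare probes. In case (b), we also include the tie-breaker, which makes the total size at least $L+v/2$. In both cases $|M|\ge1$, and
$$\mathrm{val}(M)\ge\frac\gamma{44}\,\rho^{-(|M|-1/2)}\ge4\gamma^{\,1-\alpha_D(|M|-1/2)}.\tag{7}$$

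**Step 2: Reducing the number of types.** If $|M|\le d$, we are done. Otherwise,
$$\alpha_D\big(|M|-\tfrac12\big)\ge\alpha_D\big(d+\tfrac12\big)=2^{-d},$$
so (7) gives $\mathrm{val}(M)\ge(4\gamma)^{1-2^{-d}}$.

Apply Lemma 4.3, giving a probe of weight $\mu$ the cost $\log(1/\mu)$. The resulting multiset $M'$ has at most $d$ types. Since $g$ is nondecreasing and at most $1$,
$$\mathrm{val}(M')\ge\mathrm{val}(M)^{1/(1-2^{-d})}\ge4\gamma .$$
This proves the first assertion of Theorem 2.2.

If the observers may use different channels, the number of thresholds is unrestricted. We then replace $\alpha_D$ by $0$ in the definition of $N$ and omit Step 2. ∎

### 7.4 Proofs of Corollary 2.3 and Proposition 2.4

*Proof of Corollary 2.3.* The upper bound follows from Theorem 2.2, because $\log(n^*/\gamma)\lesssim\ell\log(2n^*)$.

Distributions with disjoint supports show that the supremum is at least $1$. Together with Theorem 2.1 for $b=1$, this shows that it is also at least $K/(D\log 2D)$. If $2^D\le\ell$, then $36^DD\log(2D)\lesssim64^D\le\ell^6$, which gives the lower bound. If $2^D>\ell$, then $\gamma^{-\alpha_D}\le e^{4/3}$, and the bound $1$ suffices. ∎

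*Proof of Proposition 2.4.* Lemma 7.1 does not involve the prior. Apply it with $N=3n$, where $n=n^*$. The function $(1-e^{-t})_+$ is subadditive and $L=0$. Therefore, if $W\le1/4$,
$$\gamma\le A_n\le n\int_0^{1/N}z_++\mathbb E_p(Z_n)_+\le n\max_{t\le1/N}G(t)+10W\le12W .$$
If $W>1/4$, then $\gamma\le12W$ holds trivially. Lemma 7.1(1) with $k=\lceil240^2\log N\rceil$ now gives total variation distance at least $\min(1/20,12W)\ge\gamma$, using $kN$ bits from one channel. ∎

## 8 The best $f$-divergence: Proof of Theorem 2.5

### 8.1 Parts 1 and 3

Part 1 is the case $k=1$ of part 3. Let $K$ be as in Theorem 2.1 with $D=k+1$. We show that
$$R\ge\frac{K}{(k+1)(k+2)}.$$
This is trivial if $K<1$. Otherwise, take the pair on $k+2$ symbols from that theorem, with $b=1$.

Subtracting a supporting line at $1$ from each $f$ makes it nonnegative and leaves its divergence unchanged. For each of the $k$ divergences, choose a symbol with the largest contribution. Let $T$ reveal the chosen symbols and merge all the others. Then $T$ has at most $D$ outputs, and it retains at least a $1/(k+2)$ fraction of each divergence. Hence
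$$F(Tp,Tq)\ge\frac{F(p,q)}{k+2}\ge\frac1{(k+2)\,n^*}\ge\frac1{(k+1)(k+2)} .$$
It follows that $K<n^*(Tp,Tq)\le R(k+1)(k+2)$. ∎

### 8.2 Part 2: Upper bound on $n^*$

It suffices to prove that $n^*\lesssim\ell+1/J'$ for each nonzero summand $J'$ of $J$.

**The term $H$:** Let $\psi=\mathrm{sign}(p-q)\min(1,\ell|z|)$. Then
$$\Delta=\sum_x|p_x-q_x|\min(1,\ell|z(x)|)\in[H,2H],\qquad\mathbb E_p\psi^2\le\ell\Delta .$$
Take $m=\lceil2\cdot80^2(L+1)^2/(\ell\Delta)\rceil$. For $\gamma\le\gamma_0$, Lemma 4.2 gives $\mathrm{TV}(p^{\otimes m},q^{\otimes m})\ge4(L+1)/\ell$.

Multiply $\lfloor\ell\rfloor$ independent copies of the function from Fact 4.1. The product $\phi\in[0,1]$ satisfies $\mathbb E_p\phi\ge2^{-\ell}$ and $\mathbb E_q\phi\le e^{-L-1}\,\mathbb E_p\phi$. Its advantage is at least $2^{-\ell}(1-1/e)\ge\gamma$. Therefore
$$n^*\le\ell m\lesssim\ell+1/H.\tag{8}$$

**The other terms:** Let $\lambda=\tau^{1/k}$ with $k\in\{1,2,5\}$. Let $a$ and $a'$ be the probabilities of $\{p>\lambda q\}$ under $p$ and $q$, so that $E_\lambda=a-\lambda a'$. Put $m=\lceil3\gamma^{1/k}/E_\lambda\rceil$. We show that $n^*\lesssim\ell+m$.

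If $ma>1-1/\lambda$, then $H\ge a(1-1/\lambda)^2/2\gtrsim1/m$, and (8) applies.

Otherwise, let $B$ count the visits to $\{p>\lambda q\}$ among $m$ samples. Let $\phi$ equal $0$, $1/3$, or $1$ according as $B=0$, $B=1$, or $B\ge2$. Then
$$B+\binom B2-3\binom B3\le3\phi\le B+\binom B2 .$$
Using $a'\le a/\lambda$, we obtain
$$3(\mathbb E_p\phi-\lambda\,\mathbb E_q\phi)\ge mE_\lambda+\binom m2a^2\Big(1-\frac1\lambda-(m-2)a\Big)\ge3\gamma^{1/k}.$$
For $x\ge y\ge0$, we have $x^k-y^k\ge(x-y)^k$. Hence the product of $k$ independent copies of $\phi$ has advantage $\gamma$, and $n^*\le km$. ∎

### 8.3 Part 2: Lower bound on $n^*$

Suppose that $nJ\le t:=c'(\gamma\ell)^{1/3}$, where $c'\le1$ is a constant to be chosen. We show that $A_n<\gamma$. All expectations are under $p$.

The three hockey-stick terms of $J$ give
$$n\,p(r>L/4)\lesssim t\gamma^{1/5},\qquad n\,p(r>5L/8)\lesssim t\gamma^{1/2},\qquad n\,\mathbb Eg(r-L)\le2t\gamma.\tag{9}$$

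The term $H$ controls the remaining observations. Let $Y=r\,\mathbf 1\{r\le L/4\}$, and write $Y=Y'+Y''$ with $Y'=r\,\mathbf 1\{|z|\le1/\ell\}$. For $\gamma\le\gamma_0$, the condition $|z|\le1/\ell$ implies both $r\le L/4$ and $r\le z+z^2$. On $\{r\le L/4\}$, we have $|r|\lesssim|z|$ and $r^2\lesssim\min(|z|,z^2)$. Moreover,
$$\mathbb Ez=q(p=0)\le H\qquad\text{and}\qquad\mathbb E|z|\mathbf 1\{|z|>1/\ell\}\le2H.$$
Consequently,
$$\mathbb EY'\lesssim H,\qquad\mathbb E(Y')^2\lesssim H/\ell,\qquad\mathbb E|Y''|+\mathbb E(Y'')^2\lesssim H .$$
For $m\le n$, the sum $Z_m$ of $m$ independent copies of $Y$ therefore satisfies
$$\mathbb E(Z_m)_+\lesssim t+\sqrt{t/\ell}.\tag{10}$$

For a tail bound, take $\beta=(4/L)\log(1/t)$. The function $(e^y-1-y)/y^2$ is increasing and $Y\le L/4$, so
$$e^{\beta Y}\le1+\beta Y+\frac{16Y^2}{L^2t}.$$
It follows that $\mathbb Ee^{\beta Z_m}\lesssim1$, and hence
$$\mathbb P(Z_m\ge y)\lesssim t^{4y/L}\qquad(y>0).\tag{11}$$

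Call a sample *large* if $r>L/4$. We split the bound $A_n\le\mathbb Eg(S_n-L)$ into four cases and apply (9)–(11). In the last case, we use $g(r-L+Z)\le g(r-L)+Z_+$.

| Large samples | Contribution, up to constants |
|---|---|
| None | $t^4$ |
| At least two | $t^2\gamma^{2/5}$ |
| Exactly one, with $r\le5L/8$ | $t\gamma^{1/5}\cdot t^{3/2}$ |
| Exactly one, with $r>5L/8$ | $t\gamma+t\gamma^{1/2}\big(t+\sqrt{t/\ell}\big)$ |

The term $t^{3/2}\gamma^{1/2}\ell^{-1/2}$ equals $(c')^{3/2}\gamma$. Every other term is $O(\gamma^{31/30}\ell^2)$. Choosing first $c'$ and then $\gamma_0$ small enough gives $A_n<\gamma$. Thus $n^*\ge t/J$.

Together with Section 8.2, this shows that $J/t$ has gap $\lesssim\ell+1/t\lesssim(\gamma\ell)^{-1/3}$. ∎

## 9 Discussion

With unequal priors, a small advantage may depend on several different kinds of observation occurring together. An $f$-divergence scores each symbol separately, and a common quantizer can preserve only a few of them. Our results give the optimal exponent of the resulting loss in both settings.

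Three questions remain. First, the powers of $\ell$ in Corollary 2.3 do not match. Second, we do not know whether the exponent in Theorem 2.5(3) is attained for $k\ge2$. Third, our constants depend on the prior. The results therefore do not describe the transition to Proposition 2.4 when $\pi\to1/2$ together with $\gamma\to0$, or the joint limit in which $\pi\to0$.

## A Auxiliary results

### A.1 Proof of Lemma 4.2

We may assume that $\Delta>0$. Put $w=\sqrt{1+m\,\mathbb E_p\psi^2}$ and $\nu=m\,\mathbb E_p\psi$. Let $\chi$ increase linearly from $0$ to $1$ on $[\nu-5w,\nu+5w]$ and be constant on either side.

For $y\in[0,1]$, let $h(y)$ be the mean of $\chi(\sum_{i\le m}\psi(X_i))$ when the samples have law $(1-y)p+yq$. Writing $B$ for the sum of the first $m-1$ terms, we have
$$-h'(y)=m\,\mathbb E\sum_x(p_x-q_x)\big[\chi(B+\psi(x))-\chi(B)\big].$$
Every summand is nonnegative, by the sign condition on $\psi$.

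Let $y\le y_0:=\min(1,w/(m\Delta))$. Then
$$|\mathbb EB-\nu|\le1+w\le2w,\qquad\mathrm{Var}\,B\le m(\mathbb E_p\psi^2+y\Delta)\le2w^2.$$
By Chebyshev's inequality, $|B-\nu|\le4w$ with probability at least $1/2$. On this event, each bracket equals $\psi(x)/(10w)$. Thus $-h'(y)\ge m\Delta/(20w)$, and
$$\mathrm{TV}(p^{\otimes m},q^{\otimes m})\ge h(0)-h(1)\ge\frac{y_0m\Delta}{20w}.\qquad∎$$

### A.2 Proof of Lemma 4.3

A *block* is a positive number of copies of one item type.

**Claim A.1 (Exchange).** Let $0<c_0\le\delta$. Suppose that $m\ge2$ blocks each cost at least $c_0$ and together cost at most $(2^{m-1}-1)\delta+2^{m-1}c_0$. Then there are disjoint nonempty sets of blocks $A$ and $B$ such that
$$\mathrm{size}(B)\ge\mathrm{size}(A)\qquad\text{and}\qquad\mathrm{cost}(B)-\mathrm{cost}(A)\le\delta .$$

*Proof.* List the $2^m$ subsets in nondecreasing order of size. The cost increments between consecutive subsets sum to the total cost.

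Three consecutive subsets cannot form a chain $S\subset S'\subset S''$. Otherwise, $S\cup(S''\setminus S')$ would be a second subset lying strictly between $S$ and $S''$ in the list. Hence at most $2^{m-1}$ consecutive pairs are nested, and each of these has increment at least $c_0$.

At least $2^{m-1}-1$ pairs are incomparable. By the bound on the total cost, one of them has increment at most $\delta$. Removing the common blocks from this pair gives $A$ and $B$. ∎

A *forward exchange* deletes the blocks of $A$ and doubles those of $B$. A *backward exchange* deletes those of $B$ and doubles those of $A$. Both reduce the number of blocks.

Scale the costs so that $\mathrm{cost}(M)=1-2^{-d}$. We must reach at most $d$ blocks, of total cost at most $1$, without losing size. Call an item *cheap* if it costs less than $2^{-d-1}$. Make each of the other items its own block. If there are no cheap items, go directly to Phase 2.

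**Phase 1.** Among the cheap types, choose one with the least cost per unit size. Denote its cost by $c_0$ and its cost per unit size by $\beta$. Replace all cheap items by a divisible *filler* of the same total size $y$ and of cost $\beta y$. This does not increase the total cost.

While there are $m\ge d+1$ blocks, apply Claim A.1 with both parameters equal to $2^{-m}$. Let $s\ge0$ and $a\le2^{-m}$ be the resulting differences in size and cost. Act according to the first rule that applies:

- If $a\ge\beta s$, exchange backward and add $s$ units of filler.
- If $s\le y$, exchange forward and remove $s$ units of filler.
- Otherwise, exchange forward, discard the filler, and go to Phase 2.

No rule decreases the total size. The first two do not increase the total cost, and the third increases it by at most $2^{-m}$.

Suppose that the third rule is never used. We then end with at most $d$ blocks and the filler. Round the filler up to a positive whole number of copies of the chosen cheap type. The total cost is now at most $1-2^{-d}+c_0\le1$. If there are at most $d$ blocks, we are done.

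Otherwise there are $d+1$ blocks, each costing at least $c_0$. Put $\delta=2^{-d}-c_0\ge c_0$. Claim A.1 applies, because
$$(2^d-1)\delta+2^dc_0=1-2^{-d}+c_0 .$$
A forward exchange leaves at most $d$ blocks, with total cost at most $1$.

**Phase 2.** There is no filler, and every block costs at least $2^{-d-1}$. We maintain the invariant that $m$ blocks have total cost at most
$$1-2^{-d}+2^{-\max(m,d)} .$$
This holds on entry. If $m\ge d+1$, the bound is at most $1-2^{-m}$, so Claim A.1 applies with both parameters equal to $2^{-m}$. A forward exchange then preserves the invariant and does not decrease the size. We stop when $m\le d$, at which point the total cost is at most $1$. ∎
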